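\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\def\rset{\mathbb R}
\def\cset{\mathbb C}
\def\tset{\mathbb T}
\def\PE{\mathbb E}
\def\PP{\mathbb P}
\def\F{\mathcal F}
\def\cL{\mathcal L}
\def\cW{\mathcal W}
\def\cZ{\mathcal Z}
\def\bb{\beta_2}
\def\vs{\varsigma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Hf}{\mathbf H_f}
\newcommand{\Hs}{\mathbf H_\sigma}
\newcommand{\Hg}{\mathbf H_{\mathrm{Steps}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The critical mini-batch size of Rmsprop in non-convex landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Growing mini-batches reduce the bias of Rmsprop, but they also weaken the noise that drives it away from saddle points. Gadat and Gavra asked how fast the batches may grow if convergence to a local minimizer is to be guaranteed. We answer this question for Rmsprop in its original scale-free form, with any fixed memory $\beta_2\in(0,1)$, steps $\gamma_n=\gamma_1n^{-\beta}$ with $0<\beta<1$, and Gaussian or nearly Gaussian noise. On Morse landscapes, the guarantee holds if and only if the batch sizes satisfy $\liminf\gamma_n^2b_n/\log n=0$. In particular, for every $\beta_2$, full-batch Rmsprop can converge to a non-degenerate saddle point of a smooth function from an open set of initial points.
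\end{abstract}

\section{Introduction}
\subsection{Stochastic optimization and traps}

Consider the minimization of a non-convex loss $f(\theta)=\PE[\tilde f(\theta,X)]$ on $\rset^d$, whose gradient is estimated at iteration $n$ from $b_n$ samples. Two classical arguments keep gradient methods away from saddle points.

The first relies on the noise. It goes back to \cite{Pemantle,BD}, and was carried over to adaptive methods in \cite{BBHS,GG}; see \cite{Staib} for finite horizon bounds. The second relies on a random initialization \cite{Lee}. It has been developed for Adagrad \cite{AMPW}, for vanishing steps \cite{MB}, and for stochastic recursions whose noise may degenerate \cite{QMMZ}. The examples of attracting saddles that we know of use large constant steps with multiplicative noise \cite{Ziyin}, or non-smooth functions \cite{Li,LiHu}.

The batch size is a particular concern for Rmsprop \cite{Hinton}. With a fixed memory and a fixed batch, the method is biased and may miss the critical points of $f$ \cite{Reddi}. The standard remedy is to let $b_n$ grow \cite{Zaheer}, which weakens the first argument. Gadat and Gavra \cite{GG} studied this conflict for a one time-scale version of the algorithm. With steps $n^{-\beta}$ and batches $n^{2s}$, they proved that traps are avoided when $s\le(1-\beta)/2$. They left open the largest batch size that guarantees convergence to a local minimizer, as well as the two time-scale regime, which contains Rmsprop with a fixed memory.

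\subsection{Contribution}

We show that the critical batch size of scale-free Rmsprop with a fixed memory is
$$
b_n\asymp\gamma_n^{-2}\log n .
$$
In view of the second argument, one would expect no critical size at all. However, when the noise is much smaller than $\gamma_n$, Rmsprop does not follow a gradient flow near a critical point. It oscillates with an amplitude of order $\gamma_n$, as observed in \cite{BW,MWE,Cohen}. We prove that oscillations in the convex directions can stabilize a concave direction, much as vibrations stabilize an inverted pendulum \cite{Kapitza}. This can happen however close $\beta_2$ is to $1$. Such a trap is only destroyed by noise of size $\gamma_n$. The largest noise met between times $n$ and $2n$ has size $\sqrt{\log n/b_n}$, which explains the threshold.

\section{Rmsprop and main results}
\subsection{Definition of the method}

Products, quotients and square roots of vectors are taken coordinate by coordinate. We fix $\bb\in(0,1)$ and set $\rho=1-\bb$. Starting from $\theta_1\in\rset^d$ and $w_1=0$, the algorithm is
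\begin{equation}\label{eq:algo}
\begin{cases}
w_{n+1}=\bb w_n+\rho\, g_{n+1}^{\odot2},\\[1mm]
\theta_{n+1}=\theta_n-\gamma_{n+1}z_{n+1},
\end{cases}
\qquad z_{n+1}=\frac{g_{n+1}}{\sqrt{w_{n+1}+\varepsilon_{n+1}}},
\end{equation}
with the convention $0/0=0$. The mini-batch gradient is written
$$
g_{n+1}=\nabla f(\theta_n)+\sigma_{n+1}\zeta_{n+1},\qquad\sigma_n=b_n^{-1/2}.
$$
Every coordinate of $z_n$ is bounded by $\rho^{-1/2}$ in absolute value.

\subsection{Link with other parametrizations}

With $\varepsilon_n=0$, \eqref{eq:algo} is the method of \cite{Hinton}. It is scale-free: multiplying all the gradients by a positive constant leaves $(\theta_n)$ unchanged. We also allow a damping $\varepsilon_n=O(\gamma_n^2)$.

The recursion analysed in \cite{GG} differs in three ways. Its memory tends to $1$, its denominator uses $w_n$, and its damping $\varepsilon>0$ is fixed. There $w_n\to0$, so the denominator tends to $\sqrt\varepsilon$. In \eqref{eq:algo} the normalization stays active for all time. Our threshold concerns \eqref{eq:algo}; we do not claim it for the recursion of \cite{GG} or for SGD.

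\subsection{Assumptions and notations}

The noise is adapted to a filtration $(\F_n)$, and $\PE_n,\PP_n$ denote conditioning on $\F_n$. Below, $K\ge2$ is a fixed constant.

\paragraph{Assumption $\Hs$ on the noise.}
\begin{itemize}
\item \underline{$(\Hs-1)$.} $\PE_n[\exp(\|\zeta_{n+1}\|^2/K)]\le K$.
\item \underline{$(\Hs-2)$.} There are $\kappa>\beta/2$ and $\F_n$-measurable matrices $K^{-1}I\preceq\Sigma_n\preceq KI$ such that, for every product of intervals $Q$,
$$
|\PP_n(\zeta_{n+1}\in Q)-\mathcal N(0,\Sigma_n)(Q)|\le Kn^{-\kappa}.
$$
\end{itemize}
Here $\beta$ is the step exponent introduced below. Uniformly elliptic Gaussian noise satisfies $\Hs$ for all batch sizes. So do averages of $b_n$ independent samples with uniformly sub-Gaussian and elliptic errors, possibly discrete and skewed, as soon as $b_n\ge n^{2\kappa}$. This follows from the multivariate Berry--Esseen theorem \cite{Bentkus}. The critical size $n^{2\beta}\log n$ lies well inside this range.

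\paragraph{Assumption $\Hf$ on the landscape.}
The function $f$ is $\mathcal C^2$ and coercive, $\nabla f$ is Lipschitz, $\liminf_{\|\theta\|\to\infty}\|\nabla f(\theta)\|>0$, and $D^2f$ is invertible at every critical point. The critical points are then finitely many. Those which are not local minimizers are called \emph{saddles}.

\paragraph{Assumption $\Hg$ on the sequences.}
We take $\gamma_n=\gamma_1n^{-\beta}$ with $\beta\in(0,1)$, and $0\le\varepsilon_n\le K\gamma_n^2$. The sequence $b_n\in[1,+\infty]$ is non-decreasing and $b_{2n}\le Kb_n$. The choice $b_n\equiv+\infty$ is the full-batch method.

\medskip
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$, $d$, $\bb$ and the constants above, but not on $n$.

\subsection{Main results}

\paragraph{Convergence to a critical point}
The first result holds for every batch size.

\begin{theorem}\label{thm:crit}
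Under $\Hf$, $\Hs$ and $\Hg$, the sequence $(\theta_n)$ converges almost surely to a critical point of $f$.
\end{theorem}

\paragraph{Below the critical size}

\begin{theorem}\label{thm:min}
Under $\Hf$, $\Hs$ and $\Hg$, there is $c_\star>0$, depending only on $f,\bb,\gamma_1,\beta,K,\kappa$, with the following property. If
$$
\liminf_{n\to\infty}\frac{\gamma_n^2b_n}{\log n}<c_\star,
$$
then from every initial point $(\theta_n)$ converges almost surely to a local minimizer of $f$.
\end{theorem}

\paragraph{Above the critical size}

\begin{theorem}\label{thm:trap}
Let $\bb\in(0,1)$, $\beta\in(0,1)$ and $\gamma_1>0$. There exist a dimension $d$, a $\mathcal C^\infty$ function $f$ satisfying $\Hf$ with a saddle at $0$, and a non-empty open set $\mathcal O\subset\rset^d$ such that the following holds. Assume $\Hg$, $(\Hs-1)$ and
$$
\liminf_{n\to\infty}\frac{\gamma_n^2b_n}{\log n}>0 .
$$
Then the algorithm applied to $\Lambda f$ satisfies
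$$
\lim_{\Lambda\to\infty}\ \inf_{\theta_1\in\mathcal O}\ \PP(\theta_n\to0)=1 .
$$
Without noise and damping, $\theta_n\to0$ for every $\theta_1\in\mathcal O$ and every $\Lambda>0$.
\end{theorem}

Theorems \ref{thm:min} and \ref{thm:trap} give an exact criterion.

\begin{corollary}
Fix $\bb\in(0,1)$ and sequences satisfying $\Hg$. Rmsprop converges almost surely to a local minimizer for every dimension, landscape $\Hf$, noise $\Hs$ and initial point if and only if
$$
\liminf_{n\to\infty}\frac{\gamma_n^2b_n}{\log n}=0 .
$$
For $b_n=n^{2s}$, this condition reads $s\le\beta$.
\end{corollary}

The transition already occurs on a single function. Without damping, multiplying $f$ by $\Lambda$ amounts to multiplying $b_n$ by $\Lambda^2$. Take the function of Theorem \ref{thm:trap}, $\theta_1\in\mathcal O$ and $b_n=1\vee c\gamma_n^{-2}\log n$. The saddle is almost surely avoided when $c$ is small, and it is the limit with probability close to $1$ when $c$ is large.

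Theorem \ref{thm:trap} is a worst-case statement. The dimension depends only on $\bb$ but is not explicit, and the Hessian is badly conditioned. A version with a constant step and a fixed damping is given in Remark \ref{rem:const}.

\subsection{Organization of the paper}

Section \ref{sec:crit} establishes a pathwise descent inequality and proves Theorem \ref{thm:crit}. Section \ref{sec:min} proves Theorem \ref{thm:min} by counting escape attempts. Section \ref{sec:trap} builds the trap of Theorem \ref{thm:trap}. It is the main part of the work and can be read independently.

\section{Almost sure convergence to a critical point}\label{sec:crit}
\subsection{Preliminary computations}

In Sections \ref{sec:crit} and \ref{sec:min}, $n$ is large and we work on the block of times $I_n=[n,4n]$. On this block $\gamma_k\asymp\gamma_n$ and $\sigma_k\asymp\sigma_n$. We set
$$
\gamma=\gamma_n,\qquad\vs=\gamma_n+\sigma_n,\qquad\ell=\sqrt{\gamma\vs},\qquad L=\log n,\qquad R=\ell L^3,\qquad\psi(r)=\frac{\gamma r^2}{r+\vs}.
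$$
One checks directly that
\begin{equation}\label{eq:psi}
\gamma\le\ell\le\vs\le C,\qquad\gamma r\le\ell^2+\psi(r),\qquad\psi(r)\ge\frac{\gamma^2r}{2\ell}\quad\text{for }r\ge\ell .
\end{equation}
We write $f_k=f(\theta_k)$, $r_k=\|\nabla f(\theta_k)\|$ and $W_k=(\sum_iw_k^i)^{1/2}$. Since $z_{k+1}$ is bounded,
\begin{equation}\label{eq:taylor}
\|\theta_{k+1}-\theta_k\|\le C\gamma,\qquad
\big|f_{k+1}-f_k+\gamma_{k+1}\langle\nabla f(\theta_k),z_{k+1}\rangle\big|\le C\gamma^2 .
\end{equation}
A time $k$ is called \emph{regular} if $W_k\le L(r_k+\vs)$. As for sign descent \cite{Bernstein}, a nearly symmetric noise makes the mean step a descent direction.

\begin{proposition}\label{prop:step}
Let $k\in I_n$.
\begin{itemize}
\item[$i)$] If $\sigma_n>0$, then $\|\PE_kz_{k+1}\|\le C(r_k/\sigma_n+n^{-\kappa})$.
\item[$ii)$] If $k$ is regular, then
$$
\gamma_{k+1}\langle\nabla f(\theta_k),\PE_kz_{k+1}\rangle\ge\frac{c\gamma r_k^2}{r_k+W_k+\vs}-C\gamma^2\ge\frac{c\,\psi(r_k)}{2L}-C\gamma^2 .
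$$
\end{itemize}
\end{proposition}

\begin{proof}
Fix a coordinate $i$ and let $t=\partial_if(\theta_k)$. By symmetry we may assume $t\ge0$. We have $z_{k+1}^i=\chi(t+\sigma_{k+1}\zeta^i_{k+1})$, where
$$
\chi(x)=x\,(\bb w_k^i+\varepsilon_{k+1}+\rho x^2)^{-1/2}
$$
is odd, non-decreasing and bounded by $\rho^{-1/2}$. By $(\Hs-2)$, $\PE_kz^i_{k+1}=\bar z+O(n^{-\kappa})$ with $\bar z=\PE\chi(t+Y)$, for a centered Gaussian $Y$ of standard deviation $\upsilon\asymp\sigma_n$. If $p$ is the density of $Y$, then
$$
\bar z=\int_0^\infty\chi(x)\,[p(x-t)-p(x+t)]\,dx .
$$
The bracket is non-negative, and its integral over $[x_0,\infty)$ is $\PP(|Y-x_0|\le t)$. Taking $x_0=0$ gives $0\le\bar z\le Ct/\upsilon$, hence $i)$. Taking $x_0=t+\upsilon$ gives
$$
\bar z\ge\chi(t+\upsilon)\,\frac{ct}{t+\upsilon}\ge\frac{ct}{t+W_k+\vs},
$$
and the last bound also holds when $\sigma_n=0$. Summing over $i$ yields $ii)$ up to an error $C\gamma r_kn^{-\kappa}$.

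If $r_k\ge1$, this error is at most $Cn^{-\kappa}\psi(r_k)$. If $r_k\le1$, it is at most $C\gamma^2+Cr_k^2n^{-2\kappa}\le C\gamma^2+Cn^{\beta-2\kappa}\psi(r_k)$. In both cases it is absorbed, because $k$ is regular.
\end{proof}

A time $k\in I_n$ is a \emph{visit} if $r_k<R$. By $\Hf$, $\theta_k$ is then within $CR$ of a critical point. An \emph{excursion} is an interval $[j,m)$, with $j,m\in I_n$, that contains no visit.

\begin{proposition}\label{prop:path}
There are events $\mathcal E_n$ with $\PP(\mathcal E_n^c)=O(n^{-2})$ on which:
\begin{itemize}
\item[$i)$] every time of $I_n$ is regular;
\item[$ii)$] every excursion $[j,m)$ satisfies
\begin{equation}\label{eq:exc}
f_m\le f_j-\frac cL\sum_{k=j}^{m-1}\psi(r_k)+R^2;
\end{equation}
\item[$iii)$] an excursion during which $\theta_k$ stays in a compact set $\mathcal K$ has length at most $C_{\mathcal K}L^2/\gamma$.
\end{itemize}
\end{proposition}

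\begin{proof}
\underline{$\bullet$ Proof of $i)$.} By $(\Hs-1)$, with probability $1-O(n^{-2})$ we have $\|\zeta_k\|\le C\sqrt L$ for all $k\le4n+1$. Let $k\in I_n$. Then $\|g_{j+1}\|\le r_k+C\gamma(k-j)+C\vs\sqrt L$ for $n/2\le j\le k$, and $\|g_{j+1}\|\le r_k+Cn$ for $j<n/2$. The weights in $w_{k+1}$ are geometric, so
$$
\sqrt{\bb}\,W_k\le W_{k+1}\le C(r_k+\vs\sqrt L).
$$

\underline{$\bullet$ Proof of $ii)$.} If $r_k\ge\vs L$, the previous bounds give
$$
\langle\nabla f(\theta_k),z_{k+1}\rangle\ge\frac{\|g_{k+1}\|^2}{W_{k+1}+C\gamma}-C\vs\sqrt L\ge cr_k,
$$
so that $f_{k+1}\le f_k-c\psi(r_k)+C\gamma^2$. For the other times, consider
$$
\Delta_k=-\gamma_{k+1}\langle\nabla f(\theta_k),z_{k+1}-\PE_kz_{k+1}\rangle\mathbf 1_{r_k<\vs L}.
$$
These martingale increments satisfy $\Delta_k^2\le CL\ell^2\psi(r_k)$. By Hoeffding's lemma, $\exp(\lambda\sum\Delta_k-C\lambda^2L\ell^2\sum\psi(r_k))$ is a supermartingale. Take $\lambda=L^{-3}\ell^{-2}$. Outside an event of probability $Cne^{-L^3}$, all $j<m$ in $I_n$ satisfy
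$$
\sum_{k=j}^{m-1}\Delta_k\le CL^{-2}\sum_{k=j}^{m-1}\psi(r_k)+R^2 .
$$
We now sum \eqref{eq:taylor} and use Proposition \ref{prop:step} $ii)$. The terms $C\gamma^2$ are absorbed, since $\psi(r_k)\ge\gamma^2L^3/2$ along an excursion.

\underline{$\bullet$ Proof of $iii)$.} On $\mathcal K$ we have $\psi(r_k)\ge c_{\mathcal K}\gamma r_k^2$, and $|f_k-v|\le C_{\mathcal K}r_k^2$ for some critical value $v$. Sort the times of the excursion according to $v$ and to the dyadic interval $[y,2y)$, $y\ge R^2$, that contains $r_k^2$. There are at most $C_{\mathcal K}L$ classes. Applying \eqref{eq:exc} between the first and the last time of a class shows that it has at most $C_{\mathcal K}L/\gamma$ elements.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}

Almost surely, $\mathcal E_n$ holds for all large $n$. Let $f^\star-1$ be the largest critical value. Going back to the last visit, or to time $n$, we get from \eqref{eq:exc} that $\max_{I_n}f_k\le\max(f_n,f^\star)+R^2$. Since $R^2$ is summable along $n=2^p$, the trajectory is bounded. By Proposition \ref{prop:path} $iii)$, excursions then have length $o(n)$.

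Consider two consecutive visits in $I_n$, near critical points $\theta'$ and $\theta''$. By \eqref{eq:exc},
$$
f(\theta'')\le f(\theta')-\frac cL\sum\psi(r_k)+CR^2,
$$
where the sum runs over the times in between. There are finitely many critical values, so $f(\theta'')\le f(\theta')$ for large $n$. Suppose that in between the trajectory reaches distance $\epsilon$ from the critical set. It then spends at least $c_\epsilon/\gamma$ steps with $r_k\ge c_\epsilon$, so the sum is bounded below. Since $LR^2\to0$, we get $f(\theta'')<f(\theta')$.

For large $p$, $R$ decreases along $n=2^p$, so the first visit of $I_{2^{p+1}}$ is also a visit of $I_{2^p}$. The comparisons can therefore be chained from block to block. The visited critical value is eventually non-increasing, hence eventually constant. Thus the distance from $\theta_n$ to the critical set tends to $0$. This set is finite and $\theta_{n+1}-\theta_n\to0$, so $(\theta_n)$ converges. \qed

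\section{Almost sure convergence to a local minimizer}\label{sec:min}

We fix a saddle and assume that it is the origin, with $f(0)=0$. Let $\mathcal N$ be a ball around $0$ on which $\|\nabla f(\theta)\|\asymp\|\theta\|$. We only consider large $n$ such that $\gamma^2b_n\le c_\star L$, where $c_\star$ is small. The constants $c,C$ do not depend on $c_\star$.

\subsection{Preliminary estimates}

A large value of $w_k$ slows the descent down. We account for this with
$$
U_k=\log(1+W_k^2/\vs^2).
$$
Since $\PE_kW_{k+1}^2\le\bb W_k^2+C(r_k+\vs)^2$, Jensen's inequality gives
$$
\PE_kU_{k+1}-U_k\le\log\Big(\bb+\frac{C(r_k+\vs)^2}{\vs^2+W_k^2}\Big).
$$
Call $k$ \emph{inflated} if $W_k>C_1(r_k+\vs)$. For a large enough constant $C_1$,
\begin{equation}\label{eq:U}
\PE_kU_{k+1}-U_k\le
\begin{cases}
-c&\text{if $k$ is inflated},\\
C+2\log(1+r_k/\ell)&\text{otherwise}.
\end{cases}
\end{equation}
Let $\Phi_k=f_k+C_2\gamma^2U_k$. Call $k$ \emph{central} if it is not inflated and $\|\theta_k\|\le B\ell$. Choosing first $C_2$ and then $B$ large, we obtain
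\begin{equation}\label{eq:Phi}
\PE_k\Phi_{k+1}\le\Phi_k-\gamma^2\qquad\text{if $\theta_k\in\mathcal N$ and $k$ is regular and not central}.
\end{equation}
Indeed, at an inflated time the drift is at most $(C-cC_2)\gamma^2$. At the other times it is at most $-c\psi(r_k)+C\gamma^2(1+\log(1+r_k/\ell))$, and \eqref{eq:psi} applies. At central times we have $U_k\le C$ and $\Phi_k\ge-A\ell^2$, for some constant $A$.

The next estimate is the one that depends on the batch size.

\begin{proposition}\label{prop:push}
Let $k\in[n,3n]$ be central. With $\PP_k$-probability at least $c\exp(-C\gamma^2b_n)$, there is $j\in[k,k+C/\gamma]$ such that $\Phi_j\le-(A+1)\ell^2$.
\end{proposition}

\begin{proof}
Put $X_j=\theta_j/\ell$ and $\delta=\gamma/\ell=\ell/\vs$, so that $c\sqrt\gamma\le\delta\le1$. The target $x_\star$ will be a large fixed multiple of an eigenvector of $D^2f(0)$ with negative eigenvalue. With $\operatorname{sign}0=1$, consider the event
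$$
S_j=\big\{\operatorname{sign}(X_j^i-x_\star^i)\,g_{j+1}^i\in[\vs,2\vs]\ \text{ for all }i\big\}.
$$
If $\|X_j\|\le C$, it asks $\zeta_{j+1}$ to fall in a cube of side at least $1$, located within $C(1+\gamma\sqrt{b_n})$ of the origin. By $(\Hs-2)$, for $c_\star$ small,
$$
\PP_j(S_j)\ge c\,e^{-C\gamma^2b_n}-Kn^{-\kappa}\ge\tfrac c2\,e^{-C\gamma^2b_n}.
$$
On $S_j$ we have $W_{j+1}^2\le\max(W_j^2,4d\vs^2)$. If moreover $U_j\le C$, each coordinate of $X_j$ moves in the direction of $x_\star$ by an amount between $c\delta$ and $\rho^{-1/2}\delta$.

\underline{$\bullet$ Case $\delta\le\delta_0$, for a small constant $\delta_0$.} Here $\gamma^2b_n\le1$ and $\sigma_n\ge\vs/2$. Choose $x_\star$ such that $f(\ell x)\le-(A+2)\ell^2$ whenever $\|x-x_\star\|\le1$. Set
$$
G_j=\|X_j-x_\star\|^2+C_3\delta^2U_j,\qquad G^\star=(B+\|x_\star\|)^2+1 .
$$
Suppose that $1<G_j<G^\star+1$. Proposition \ref{prop:step} $i)$ gives $\|\PE_jz_{j+1}\|\le C\delta$, so the drift of $\|X_j-x_\star\|^2$ is at most $C\delta^2$. By \eqref{eq:U} we can fix $C_3\ge C_2$ such that the drift of $G$ is at most $-\delta^2$ at inflated times.

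At the other times the drift of $G$ is at most $C\delta^2$, and $U_j\le C$. For $\delta_0$ small we then have $\|X_j-x_\star\|\ge1/2$, and $G_{j+1}-G_j\le-c\delta$ on $S_j$. Using $e^y\ge1+y+(y^+)^2/2$, we find a constant $\lambda\ge1$ such that in both situations
$$
\PE_je^{-\lambda(G_{j+1}-G_j)}\ge1+\lambda\delta^2 .
$$
Hence $(1+\lambda\delta^2)^{-(j-k)}e^{-\lambda G_j}$ is a submartingale until $G$ leaves $(1,G^\star+1)$. For $\delta_0$ small, $G_k\le G^\star$. Choose $m\le C\delta^{-2}\le C/\gamma$ with $(1+\lambda\delta^2)^{-m}\le e^{-\lambda(G^\star+1)}$. Optional stopping gives
$$
\PP_k\big(\exists j\in[k,k+m]:G_j\le1\big)\ge e^{-\lambda G^\star}-e^{-\lambda(G^\star+1)}.
$$
Finally, $G_j\le1$ implies $\Phi_j\le-(A+1)\ell^2$.

\underline{$\bullet$ Case $\delta>\delta_0$.} As long as $S_k,S_{k+1},\dots$ occur, $U_j$ stays below a constant $C_4$ that does not depend on $x_\star$. After a bounded number of such steps, $X_j$ lies in the cube of center $x_\star$ and half-side $\rho^{-1/2}$. It suffices to choose $x_\star$ such that $f(\ell x)\le-(A+1+C_2C_4)\ell^2$ on this cube.
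\end{proof}

Call $k$ \emph{terminal} if at least one of the following holds:
$$
\theta_k\notin\mathcal N,\qquad k\text{ is not regular},\qquad f_k\le-LR^2,\qquad\gamma r_k\ge L^3R^2 .
$$
Let $N=\lceil L^{20}/\gamma\rceil$, and note that $N=o(n)$.

\begin{proposition}\label{prop:attempt}
If $k\in[n,2n]$ is a visit, then $[k,k+3N]$ contains a terminal time with $\PP_k$-probability at least $cL^{-9}n^{-Cc_\star}$.
\end{proposition}

\begin{proof}
Start from any non-terminal time $j\in[n,3n]$ with $\Phi_j\le LR^2$. Let $\tau\ge j$ be the first terminal or central time, and let $\tau'=\tau\wedge(j+N)$. By \eqref{eq:taylor}, $\Phi\ge-CL^3R^2=-CL^9\ell^2$ up to time $\tau'$ included. So \eqref{eq:Phi} yields $\PE_j[\tau'-j]\le CL^9/\gamma$, and
\begin{equation}\label{eq:time}
\PP_j(\tau>j+N)\le CL^{-11}.
\end{equation}
If in addition $\Phi_j\le-(A+1)\ell^2$, then
$$
-(A+1)\ell^2\ge\PE_j\Phi_{\tau'}\ge-A\ell^2-CL^9\ell^2\,\PP_j(\tau'\text{ is not central}).
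$$
In that case, by \eqref{eq:time}, $\tau'$ is terminal with probability at least $cL^{-9}$.

A non-terminal visit satisfies $U_k\le C\log L$, hence $\Phi_k\le LR^2$. We conclude by applying in turn \eqref{eq:time}, Proposition \ref{prop:push} and the last estimate.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:min}}

Let $\mathcal A_n$ be the event that $\theta_k\in\mathcal N$ for all $k\in I_n$. On $\mathcal A_n\cap\mathcal E_n$, all excursions are shorter than $N$. We claim that on this event no $k\in[n+N,2n]$ is terminal. This is clear for a visit. Any other $k$ lies between two visits. Then \eqref{eq:exc} gives $f_k\ge-CR^2$ and $\psi(r_k)\le CLR^2$, and \eqref{eq:psi} gives $\gamma r_k\le CLR^2$. The claim follows.

Cut $[n+N,2n]$ into windows of length $4N$. On $\mathcal A_n\cap\mathcal E_n$, each window has a visit in its first quarter and contains no terminal time. By Proposition \ref{prop:attempt} and successive conditioning,
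$$
\PP(\mathcal A_n)\le\PP(\mathcal E_n^c)+\big(1-cL^{-9}n^{-Cc_\star}\big)^{n/(5N)} .
$$
Since $n/N\asymp n^{1-\beta}L^{-20}$, the right-hand side tends to $0$ when $Cc_\star<1-\beta$. Hence $\liminf\PP(\mathcal A_n)=0$, and $\PP(\theta_n\to0)=0$ by Fatou's lemma. This holds for each saddle, so Theorem \ref{thm:crit} ends the proof. \qed

\section{Convergence to a saddle with large mini-batches}\label{sec:trap}
\subsection{The rescaled dynamics}

Consider Rmsprop with unit step, no damping and gradient field $M\theta$, where $M$ is any square matrix. In the variable $u_n=(-1)^n\theta_n$, it iterates the map $F_M(u,w)=(u',w')$ of $\rset^d\times(0,\infty)^d$ given by
\begin{equation}\label{eq:F}
a=Mu,\qquad w'=\bb w+\rho\,a^{\odot2},\qquad u'=-u+a/\sqrt{w'} .
\end{equation}
A \emph{trapping region} of a continuous map $F$ is a non-empty open set $\cW$, with compact closure in the state space, such that $F(\overline\cW)\subset\cW$. It remains a trapping region for every map that is uniformly close to $F$ on $\overline\cW$. An \emph{attractor} is an asymptotically stable compact invariant set. Equivalently, it is a compact invariant set with arbitrarily small trapping neighborhoods, one of which contains no larger invariant set.

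\begin{proposition}\label{prop:H}
For every $\bb\in(0,1)$, there is a symmetric invertible matrix $H$ with a negative eigenvalue such that $F_H$ has a trapping region contained in $\{0<u^1<1\}$.
\end{proposition}

We first build a block lower triangular matrix, in which each block drives the following ones. Three coordinates form a quasi-periodic clock. Further convex coordinates turn the clock into a prescribed signal, and this signal stabilizes a last, concave coordinate. Scale invariance then allows us to make the matrix symmetric. The blocks are assembled with a standard fact.

\begin{lemma}\label{lem:cascade}
Let $F(p,q)=(F_1(p),F_2(p,q))$ be continuous, and let $\Gamma$ be an attractor of $F_1$. If the restriction of $F$ to $\{p\in\Gamma\}$ has a trapping region $\cW$, then $F$ has trapping regions that are arbitrarily small neighborhoods of $F(\overline\cW)$. An attractor of the restriction is an attractor of $F$.
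\end{lemma}

\begin{proof}
Take a small open neighborhood $\cW'$ of $F(\overline\cW)$, so that $\overline{\cW'}\cap\{p\in\Gamma\}\subset\cW$. By compactness, $\cW'\cap\{p\in\mathcal V\}$ is a trapping region for every small enough trapping neighborhood $\mathcal V$ of $\Gamma$. Its invariant subsets lie over $\Gamma$, which gives the second statement.
\end{proof}

Let $S$ be the forward shift in time and let $\cL=\rho\sum_{j\ge0}\bb^jS^{-j}$. The operator $\cL$ multiplies the sequence $(\lambda^n)$ by $\cL(\lambda)=\rho\lambda/(\lambda-\bb)$. Along a bounded two-sided orbit, a coordinate with $a=1+x$ satisfies $(S+1)u=\cZ(x)$, where
$$
\cZ(x)=\frac{1+x}{\sqrt{1+2m+s}},\qquad m=\cL x,\qquad s=\cL(x^2).
$$
The Taylor expansion is $\cZ(x)=1+(x-m)+\cZ_2(x)+\cZ_3(x)+\cdots$, with
\begin{equation}\label{eq:Z}
\cZ_2=-xm-\tfrac12s+\tfrac32m^2,\qquad
\cZ_3=-\tfrac12xs+\tfrac32xm^2+\tfrac32ms-\tfrac52m^3 .
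\end{equation}
The cross term of $\cZ_2$ on two sequences $(\lambda_1^n)$ and $(\lambda_2^n)$ has the coefficient
$$
B(\lambda_1,\lambda_2)=3\cL(\lambda_1)\cL(\lambda_2)-\cL(\lambda_1)-\cL(\lambda_2)-\cL(\lambda_1\lambda_2).
$$

\begin{lemma}\label{lem:B}
If $|\lambda_1|=|\lambda_2|=1$ and $\lambda_1\lambda_2\ne1$, then $B(\lambda_1,\lambda_2)\ne0$.
\end{lemma}

\begin{proof}
Put $p=\bar\lambda_1\bar\lambda_2$ and $q=\bar\lambda_1+\bar\lambda_2$. Clearing denominators, $B=0$ means that $q(2-\bb p)=3+(1-2\bb)p$. Inserting this in the identity $q=p\bar q$ gives
$$
(p-1)(6\bb\re p-4-2\bb^2)=0 .
$$
The second factor is at most $-2(1-\bb)(2-\bb)<0$, so $p=1$.
\end{proof}

A single coordinate with $a=1+\eta(u-\frac12)$ has the fixed point $(u,w)=(\frac12,1)$. Its characteristic polynomial is
$$
P_\eta(\lambda)=(\lambda+1)(\lambda-\bb)-\eta\bb(\lambda-1).
$$
We have $P_\eta(1)=2\rho$, $P_\eta(-1)=2\eta\bb$ and $P_\eta(0)=\bb(\eta-1)$. So for real $\eta$, both roots lie in the open unit disc if and only if $0<\eta<\mu_c:=1+1/\bb$. Non-real roots of modulus one occur only at $\eta=\mu_c$. They are $\xi=e^{i\omega_0}$ and $\bar\xi$, where $\omega_0=\arccos\bb\in(0,\pi/2)$.

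For the first coordinate we take $a^1=2u^1$, that is $\eta=2$. Its fixed point is an attractor. The following coordinates can therefore use the constant input $1$, realized as $2u^1$.

\subsection{A quasi-periodic clock}

We add two coordinates $u^\pm$, with
$$
a^\pm=1\pm x+y,\qquad x=\tfrac\mu2(u^+-u^-),\qquad y=\tfrac\nu2(u^++u^--1).
$$
The corresponding diagonal block of $M$ is symmetric, with eigenvalues $\mu$ and $\nu$. We write $\tset=\rset/2\pi\mathbb Z$.

\begin{proposition}\label{prop:clock}
For suitable $\mu,\nu>0$, this system has an attractor on which it is conjugate to a rotation $\phi\mapsto\phi+\omega$ of $\tset$, with $\omega/\pi$ irrational. Moreover $y$, as a function of $\phi$, has a non-zero Fourier coefficient of some index $k$ such that $\cos k\omega<\bb$.
\end{proposition}

\begin{proof}
The multipliers of the fixed point are the roots of $P_\mu$ and $P_\nu$. Fix $\nu\in(0,\mu_c)$. Let $\lambda(\mu)$ be the root of $P_\mu$ near $\xi$, and let $\vartheta=\lambda'(\mu_c)/\xi$. Since $|\lambda(\mu)|^2=\bb(\mu-1)$, we have $\re\vartheta>0$. Also $\xi^j\ne1$ for $1\le j\le4$.

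Under these conditions, the Neimark--Sacker theorem \cite{Iooss,Kuznetsov} says the following. In a suitable complex coordinate on the center manifold, the map is
$$
\alpha\mapsto\lambda(\mu)\,\alpha\,(1+e_\mu|\alpha|^2)+O(|\alpha|^4).
$$
Suppose that $e=e_{\mu_c}$ has negative real part. Then for $\mu$ slightly above $\mu_c$ there is an attracting invariant $\mathcal C^2$ circle. It is a graph over $\arg\alpha$, it depends continuously on $\mu$, and on it $|\alpha|^2\sim\epsilon_\mu:=-(\mu-\mu_c)\re\vartheta/\re e$.

\underline{$\bullet$ Step 1: the sign of $\re e$.} The equations are
$$
(S+1)x=\tfrac\mu2\big[\cZ(x+y)-\cZ(y-x)\big],\qquad
(S+1)y=\tfrac\nu2\big[\cZ(x+y)+\cZ(y-x)-2\big].
$$
At $\mu=\mu_c$, identifying the terms of order two gives $x=\alpha+\bar\alpha+O(|\alpha|^3)$ and $y=y_0|\alpha|^2+2\re(y_2\alpha^2)+O(|\alpha|^3)$, with
$$
y_0=\frac\nu2B(\xi,\bar\xi),\qquad y_2=\frac{\nu(\xi^2-\bb)B(\xi,\xi)}{2P_\nu(\xi^2)} .
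$$
Write $\cL_j=\cL(\xi^j)$. By \eqref{eq:Z}, the coefficient of $\alpha|\alpha|^2$ in $\cZ_3(x)$ is
$$
c_3=-\tfrac12(2+\cL_2)+\tfrac32(2|\cL_1|^2+\cL_1^2)+\tfrac32(2\cL_1+\bar\cL_1\cL_2)-\tfrac{15}2|\cL_1|^2\cL_1 .
$$
Its coefficient in $(S+1-\mu_c(1-\cL))x$ is $e\xi(1+\mu_c\cL'(\xi))=2e\xi$. Therefore
\begin{equation}\label{eq:e}
e=\frac{\mu_c}2\,\bar\xi\,\big[c_3+B(\xi,1)y_0+B(\bar\xi,\xi^2)y_2\big].
\end{equation}
We evaluate this at $\nu=1$. Put $\Delta=1+3\bb+4\bb^2$ and $q=\bar\xi+\bar\xi^2$. The relation $\xi+\bar\xi=2\bb$ gives $|2+q|^2=2\Delta$ and
\begin{gather*}
\cL_1=-i\xi\sqrt{\frac\rho{1+\bb}},\qquad\cL_2=\frac{1-\bb\xi^2}\Delta,\qquad B(\xi,1)=\cL_1-1,\qquad y_0=-\frac{\bb(2-\bb)}{1+\bb},\\
B(\bar\xi,\xi^2)=\frac{2\bb(1-\bar\xi)(3-q)}{(1+\bar\xi)(2+q)},\qquad y_2=\frac{(1-\bar\xi)(3+q)}{2(1+\bar\xi)^2}.
\end{gather*}
After multiplication by $\bar\xi/\bb$, the three terms in the bracket of \eqref{eq:e} have the real parts
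$$
-1+\frac{3\rho}{2(1+\bb)}+\frac{5\rho}{2\Delta},\qquad\frac{\bb(2-\bb)}{1+\bb},\qquad-2\rho^2-\frac{5\rho}{2\Delta}.
$$
Their sum is $\rho-\frac12-2\rho^2$. Hence, for every $\bb\in(0,1)$,
$$
\re e=-\frac{1+\bb}4\,(1-2\rho+4\rho^2)<0 .
$$

\underline{$\bullet$ Step 2: the rotation number.} By \eqref{eq:e} and Lemma \ref{lem:B}, $e$ is a rational function of $\nu$ with exactly one finite pole. This pole solves $P_\nu(\xi^2)=0$, so it is not real. The number $\vartheta$ does not depend on $\nu$. Thus $\im(e/\vartheta)$ vanishes for only finitely many real $\nu$. We fix $\nu\neq1$ close to $1$ such that $\re e<0$ and $e/\vartheta\notin\rset$.

On the invariant circle, $\arg\alpha$ increases at each step by
$$
\omega_0+(\mu-\mu_c)\Big(\im\vartheta-\re\vartheta\,\frac{\im e}{\re e}+o(1)\Big),
$$
and the constant in the parenthesis is not zero. The rotation number is continuous in $\mu$, tends to $\omega_0$ and differs from it. So it is an irrational multiple of $\pi$ for some values of $\mu$ arbitrarily close to $\mu_c$. For these values, Denjoy's theorem \cite{KH} conjugates the $\mathcal C^2$ circle diffeomorphism to a rotation.

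\underline{$\bullet$ Step 3: the Fourier coefficient.} Let $v=(S-1)y/\epsilon_\mu$. As $\mu\downarrow\mu_c$, uniformly on the circle,
$$
v=2\re\big((\xi^2-1)y_2e^{2i\arg\alpha}\big)+o(1),
$$
with $y_2\ne0$. Hence $Sv+S^{-1}v=2\cos(2\omega_0)v+o(1)$ and $v^2+(Sv)^2\ge c$. Multiplying the first relation by $v$ and integrating in $\phi$, we obtain
$$
\sum_k\cos(k\omega)\,|\hat v(k)|^2=(\cos2\omega_0+o(1))\sum_k|\hat v(k)|^2 .
$$
Since $\cos2\omega_0<\bb$, some $k$ with $\cos k\omega<\bb$ has $\hat v(k)\ne0$, and then $\hat y(k)\ne0$.
\end{proof}

\subsection{Synthesis of arbitrary signals}

A \emph{network} is a block triangular system made of the three coordinates above, followed by finitely many single coordinates with positive diagonal entries. We require it to have an attractor which is a continuous graph over the clock circle. On this attractor, a linear combination of the $u$-coordinates is a function of $\phi$, which we call a \emph{signal}.

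Two networks can be merged by sharing their first three coordinates. The signals of all networks therefore form a vector space. Let $V$ be the closure of its complex span in $\mathcal C(\tset,\cset)$. The shift now acts by $Sv=v(\cdot+\omega)$, and we write $\mathbf e_j(\phi)=e^{ij\phi}$.

\begin{proposition}\label{prop:signals}
With $k$ as in Proposition \ref{prop:clock}, every real continuous function of $k\phi$ is a uniform limit of signals.
\end{proposition}

\begin{proof}
\underline{$\bullet$ Step 1: two operations on $V$.} Let $v$ be a signal and $0<\eta<\mu_c$. Append a coordinate with $a=1+\eta(u-\frac12)+tv$. The roots of $P_\eta$ lie in the open unit disc and $S$ is an invertible isometry. So the implicit function theorem in $\mathcal C(\tset,\rset^2)$ gives an invariant graph for small $t$, which is smooth in $t$. The derivative in the fibers is close to a constant matrix of spectral radius less than one. The graph is thus attracting, and by Lemma \ref{lem:cascade} we have a new network.

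The new coordinate equals $\frac12+tu_1+t^2u_2+O(t^3)$, where
$$
P_\eta(S)u_1=\bb(S-1)v,\qquad
P_\eta(S)u_2=(S-\bb)\,\cZ_2\big((S+1)(S-\bb)P_\eta(S)^{-1}v\big).
$$
Finite differences in $t$ show that $u_1,u_2\in V$. By continuity, $V$ is stable under the linear map $v\mapsto u_1$, and under the complex bilinear map obtained by polarizing $v\mapsto u_2$.

\underline{$\bullet$ Step 2: one harmonic.} On the convex set $\Omega=\{|\lambda|<1,\ \re\lambda<\bb\}$, put
$$
\tilde\lambda=\frac{2\bb-1-\lambda}{1-\lambda},\qquad T_\lambda=(S-1)(S-\lambda)^{-1}(S-\tilde\lambda)^{-1}.
$$
The condition $\re\lambda<\bb$ means that $|\tilde\lambda|<1$, so $T_\lambda$ is holomorphic on $\Omega$. We have $(1-\lambda)(1-\tilde\lambda)=2\rho$. For real $\lambda\in\Omega$, the numbers $\lambda,\tilde\lambda$ are therefore the roots of some $P_\eta$ with $0<\eta<\mu_c$. By Step 1, $T_\lambda y\in V$ for such $\lambda$. The identity theorem extends this to all $\lambda\in\Omega$.

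Now take $\lambda=te^{ik\omega}$ and let $t\uparrow1$. The operators $(1-t)T_\lambda$ are uniformly bounded. They tend to $0$ on $\mathbf e_j$ for $j\ne k$, and to a non-zero multiple of $\mathbf e_k$ on $\mathbf e_k$. Since $\hat y(k)\ne0$, we get $\mathbf e_k\in V$.

\underline{$\bullet$ Step 3: its multiples.} Since $\omega/\pi$ is irrational, $e^{ij\omega}\ne\pm1$ for $j\ne0$. By Lemma \ref{lem:B}, the bilinear map of Step 1 sends $(\mathbf e_k,\mathbf e_{jk})$ to a non-zero multiple of $\mathbf e_{(j+1)k}$, for each $j\ge1$. The space $V$ contains the constants and is stable under conjugation. So it contains every $\mathbf e_{jk}$, $j\in\mathbb Z$, and the result follows.
\end{proof}

\subsection{Stabilization of a concave coordinate}

Consider a coordinate with diagonal entry $-1$, driven by an input, along an orbit on which $a$ takes the value $A$. Let $(h,-2p)$ be an infinitesimal perturbation of $(u,w)$. By \eqref{eq:F}, it evolves according to
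\begin{equation}\label{eq:J}
h'=-h-\frac{\bb(wh-Ap)}{(\bb w+\rho A^2)^{3/2}},\qquad p'=\bb p+\rho Ah .
\end{equation}
We denote this matrix by $J(A,w)$. Its determinant $-\bb(1+1/\sqrt{w'})$ is not zero.

\begin{proposition}\label{prop:concave}
Let $\varphi\mapsto\varphi+\omega'$ be an irrational rotation of $\tset$. There is a continuous function $A:\tset\to\rset$ such that
$$
W(\varphi)=\rho\sum_{j\ge1}\bb^{j-1}A(\varphi-j\omega')^2
$$
is positive, and the products of the matrices $J(A(\varphi),W(\varphi))$ along the orbits tend to $0$ exponentially fast, uniformly in $\varphi$.
\end{proposition}

The idea of destroying expansion by turning the expanded direction into a contracted one is familiar from the theory of linear cocycles; see \cite{Bochi}.

\begin{proof}
\underline{$\bullet$ Step 1: a periodic sequence.} Start from $w=w_0$ and $(h,p)=(1,0)$. Use the two values $A=t$ and $A=-2t$, with $t>0$. In the limit $w_0\to0$, the first step gives $(w,h,p)=(\rho t^2,-1,\rho t)$, and the second gives
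$$
h=1-\frac{\bb}{(\bb+4)^{3/2}\sqrt\rho\;t}.
$$
This changes sign with $t$. We can thus fix $w_0>0$ and $t>0$ such that the two-step matrix $J_2$ has a zero upper left entry.

Continue with one large value $A_\star$ followed by $m$ zeros, where $A_\star\asymp\bb^{-m/2}$ is chosen so that $w$ returns to $w_0$. The large step maps $(h,p)$ to
$$
\big(-h+O(A_\star^{-2})(|h|+|p|),\ \bb p+\rho A_\star h\big).
$$
The zeros multiply $p$ by $\bb^m$, and $h$ by $(-1)^m\pi_m$, where $\pi_m=\prod_{j<m}(1+\bb^{j/2}w_0^{-1/2})$ is bounded. As $m\to\infty$, the matrix of the whole period is therefore
$$
\begin{pmatrix}\pm\pi_m&0\\0&0\end{pmatrix}J_2+o(1).
$$
The first term is bounded and nilpotent, so the spectral radius is less than one for large $m$. This persists when the zeros are replaced by small non-zero values. We obtain a periodic sequence $(A_j)$ of non-zero numbers, with its periodic sequence $w$, and an integer $q$ such that every product of $q$ consecutive matrices has norm less than $1/4$.

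\underline{$\bullet$ Step 2: transfer to the circle.} Let $I$ be a short arc and $j(\varphi)=\min\{j\ge0:\varphi-j\omega'\in I\}$. Put $A(\varphi)=A_{j(\varphi)}$. This is a step function, and $|A|$ is bounded above and below independently of $I$. Let $\Pi(\varphi)$ be the product of the first $q$ matrices along the orbit of $\varphi$.

Fix a large $q'$. If the orbit avoids $I$ between times $-q'$ and $q$, it reads a segment of $(A_j)$, and $W$ is within $O(\bb^{q'})$ of its periodic value from time $0$ to time $q$. Then $\|\Pi(\varphi)\|\le1/2$. The other points have measure at most $(q+q'+1)|I|$. Hence, for $I$ short enough,
\begin{equation}\label{eq:lyap}
\int_\tset\log\|\Pi(\varphi)\|\,d\varphi<0 .
\end{equation}

Now make $A$ continuous, by linear interpolation on the $\epsilon$-neighborhoods of its $q''$ discontinuities. For small $\epsilon$, one out of any $q''+1$ consecutive points of an orbit avoids these neighborhoods. So $W$ is bounded below, and $\|\Pi\|$ is bounded above, uniformly in $\epsilon$. By Fatou's lemma, \eqref{eq:lyap} still holds for small $\epsilon$.

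Finally, the rotation by $q\omega'$ is uniquely ergodic. The Birkhoff averages of the continuous function $\log\|\Pi\|$ thus converge uniformly to a negative number, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:H}]
\underline{$\bullet$ Step 1: a triangular trap.} Apply Proposition \ref{prop:concave} with $\varphi=k\phi$ and $\omega'=k\omega$. Let $Z(\varphi)=A(\varphi)/\sqrt{W(\varphi+\omega')}$, and consider the system
\begin{equation}\label{eq:model}
\phi'=\phi+\omega,\qquad a=A(\varphi)-h,\qquad w'=\bb w+\rho a^2,\qquad h'=-h+\frac a{\sqrt{w'}}-Z(\varphi).
\end{equation}
The graph $\{h=0,\ w=W(\varphi)\}$ is invariant, and the linearization along it is \eqref{eq:J}. It is therefore an attractor, and we fix a trapping region of \eqref{eq:model}.

Let $\epsilon>0$. Since $1+e^{ij\omega'}\ne0$ for all $j$, there is a real trigonometric polynomial $Y$ with $|Y(\varphi+\omega')+Y(\varphi)-Z(\varphi)|\le\epsilon$. By Proposition \ref{prop:signals}, some network has a signal $v$ with $|v-A-Y|\le\epsilon$. Append to this network a last coordinate with
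$$
a=v-u .
$$
Over the attractor of the network, the variable $h=u-Y(\varphi)$ satisfies \eqref{eq:model} up to errors of size $\epsilon$ in $a$ and in $h'$. For $\epsilon$ small the trapping region persists.

By Lemma \ref{lem:cascade}, the whole map $F_M$ has a trapping region, on which $u^1$ is close to $1/2$. The matrix $M$ is block lower triangular with symmetric diagonal blocks. These are positive definite, except for the last one, which is $-1$.

\underline{$\bullet$ Step 2: symmetrization.} Let $M_{ij}$ be the blocks of $M$, and let $D$ be the diagonal matrix equal to $\tau^i$ on block $i$, where $\tau>0$. Define a symmetric matrix by
$$
H_{ij}=\tau^iM_{ij},\qquad H_{ji}=H_{ij}^{\top}\qquad(i\ge j).
$$
Then $D^{-1}H=M+O(\tau)$, so $F_{D^{-1}H}$ has the same trapping region for $\tau$ small. This map is conjugate to $F_H$ through $(u,w)\mapsto(u,D^2w)$. Finally, $D^{-1/2}HD^{-1/2}$ tends to the block diagonal part of $M$ as $\tau\to0$. So $H$ is invertible and has exactly one negative eigenvalue.
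\end{proof}

\subsection{End of the proof of Theorem \ref{thm:trap}}

Let $H$ and $\cW$ be given by Proposition \ref{prop:H}, and let $C_\cW$ bound $\|u\|$ on $\cW$. For the algorithm applied to $\Lambda f$, put
$$
u_n=\frac{(-1)^n\theta_n}{\gamma_{n+1}},\qquad\hat w_n=\frac{w_n}{\Lambda^2\gamma_{n+1}^2}.
$$
Let $\mathcal G_\epsilon$ be the event that $\sigma_n\|\zeta_n\|+\sqrt{\varepsilon_n}\le\epsilon\Lambda\gamma_n$ for all $n\ge2$.

\underline{$\bullet$ Step 1: staying in the trap.} Suppose that $f(\theta)=\frac12\langle H\theta,\theta\rangle$ near the set
$$
Q=\{|\theta^1|\le\gamma_{n_0+1},\ \|\theta\|\le C_\cW\gamma_{n_0+1}\}.
$$
If $n\ge n_0$ and $(u_n,\hat w_n)\in\cW$, then $\theta_n\in Q$. On $\mathcal G_\epsilon$, since $\gamma_{n+1}/\gamma_{n+2}=1+O(1/n)$,
$$
(u_{n+1},\hat w_{n+1})=F_H(u_n,\hat w_n)+O(\epsilon+1/n),
$$
with a constant that depends only on $H$, $\cW$ and $\bb$. Fix a large even $n_0$ and a small $\epsilon$. On $\mathcal G_\epsilon$, a trajectory that is in $\cW$ at time $n_0$ stays there forever. It then satisfies $\|\theta_n\|\le C_\cW\gamma_{n+1}\to0$.

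\underline{$\bullet$ Step 2: entering the trap from $w_1=0$.} Pick $(u,\hat w)\in\cW$. Define $g\in(0,\infty)^d$ by $(1-\bb^{n_0-1})g^{\odot2}=\gamma_{n_0+1}^2\hat w$, and define points backwards by
$$
\bar\theta_{n_0}=\gamma_{n_0+1}u,\qquad
\bar\theta_j=\bar\theta_{j+1}+\frac{\gamma_{j+1}}{\sqrt{1-\bb^j}}\,(1,\dots,1)\qquad(1\le j<n_0).
$$
The points $\bar\theta_j$, $j<n_0$, are distinct. They lie outside $Q$, because their first coordinate exceeds $\gamma_{n_0}$. Choose a smooth $f$ that equals $\frac12\langle H\theta,\theta\rangle$ near $Q$, has gradient $g$ at these points, and equals $\|\theta\|^2$ far away. Without noise and damping, the algorithm started at $\bar\theta_1$ follows the points $\bar\theta_j$ and reaches $(u,\hat w)$ at time $n_0$.

This involves finitely many steps with positive denominators. By continuity, the trajectory still reaches $\cW$ after a small uniform change of $\nabla f$, for all $\theta_1$ in a neighborhood $\mathcal O$ of $\bar\theta_1$, and on $\mathcal G_\epsilon$ for $\epsilon$ small.

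We use this freedom to obtain $\Hf$. Add $\chi(\theta)\langle v,\theta\rangle$ to $f$, where the smooth function $\chi$ vanishes near $Q$, and equals $1$ outside a compact neighborhood of $Q$ on which $f$ is quadratic. For small $v$, the origin remains the only critical point in this neighborhood. By Sard's theorem, for almost every $v$ the other critical points are non-degenerate.

\underline{$\bullet$ Step 3: the noise.} By assumption, $\gamma_n^2b_n\ge c\log n$ for all $n\ge2$. If $\epsilon\Lambda\ge2\sqrt K$, then $(\Hs-1)$ gives
$$
\PP(\mathcal G_\epsilon^c)\le K\sum_{n\ge2}\exp\Big(-\frac{\epsilon^2\Lambda^2\gamma_n^2b_n}{4K}\Big)\le K\sum_{n\ge2}n^{-c\epsilon^2\Lambda^2/(4K)},
$$
which tends to $0$ as $\Lambda\to\infty$. Without noise and damping, $\mathcal G_\epsilon$ always holds. \qed

\begin{remark}\label{rem:const}
Steps 1 and 2 also apply to a constant step $\gamma$ and a fixed damping $\varepsilon\ge0$, without noise and with $\Lambda$ large. So for all values of $\gamma$, $\bb$ and $\varepsilon$, there are a smooth function satisfying $\Hf$ and an open set of initial points for which full-batch Rmsprop eventually stays in $Q$. This set has diameter $O(\gamma)$, and its only critical point is a saddle.
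\end{remark}

\begin{thebibliography}{99}
\bibitem{AMPW} K. Antonakopoulos, P. Mertikopoulos, G. Piliouras and X. Wang. AdaGrad avoids saddle points. \emph{ICML}, 2022.
\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{Bentkus} V. Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113, 2003.
\bibitem{Bernstein} J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. \emph{ICLR}, 2019.
\bibitem{Bochi} J. Bochi. Genericity of zero Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems} 22, 2002.
\bibitem{BW} S. Bock and M. Wei\ss. Non-convergence and limit cycles in the Adam optimizer. \emph{ICANN}, 2019.
\bibitem{BD} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
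\bibitem{Cohen} J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
\bibitem{GG} S. Gadat and I. Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. \emph{J. Mach. Learn. Res.} 23, 2022 (arXiv, December 2020).
\bibitem{Hinton} G. Hinton, N. Srivastava and K. Swersky. Neural networks for machine learning, Lecture 6, 2012.
\bibitem{Iooss} G. Iooss. \emph{Bifurcation of Maps and Applications}. North-Holland, 1979.
\bibitem{Kapitza} P. L. Kapitza. Dynamic stability of a pendulum when its point of suspension vibrates. \emph{Zh. Eksp. Teor. Fiz.} 21, 1951.
\bibitem{KH} A. Katok and B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{Kuznetsov} Yu. A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}, Chapters 4 and 5. Springer, third edition, 2004.
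\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{Li} J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
\bibitem{LiHu} S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
\bibitem{MWE} C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125, 2020.
\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem{Pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
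\bibitem{QMMZ} J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.
\bibitem{Reddi} S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{Staib} M. Staib, S. Reddi, S. Kale, S. Kumar and S. Sra. Escaping saddle points with adaptive gradient methods. \emph{ICML}, 2019.
\bibitem{Zaheer} M. Zaheer, S. Reddi, D. Sachan, S. Kale and S. Kumar. Adaptive methods for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{Ziyin} L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD can converge to local maxima. \emph{ICLR}, 2022.
\end{thebibliography}

\end{document}
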